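\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Oh}{\mathcal O}
\newcommand{\A}{\mathcal A}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\bf A Short Proof of Differential Privacy for Quantum and\\
Quantum-Inspired Recommendation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Li, Ying and Guan that the
Kerenidis--Prakash recommendation algorithm and Tang's classical analogue are
differentially private (DP) without added noise. For an incoherent
$m\times n$ preference matrix of rank $k$, under their assumption that the
signal is stronger than a single record, we obtain $\veps=\sqrt{k/n}$ and
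$\delta=\Oh(k^2/\min^2\{m,n\})$ for every output event. The only matrix
theorem needed is that of Eckart and Young, which we apply twice. The same
argument covers matrices whose rank exceeds the cutoff $k$. There it gives the
same parameters for each individual product, which is the inequality
considered in the original proof, provided that the user's reconstructed row
has squared norm $\Omega(\sqrt{n/k})$. An example of rank three shows that for
such matrices the statement is false if either restriction is removed.
\end{abstract}

\section{Introduction}

The quantum algorithm of Kerenidis and Prakash~\cite{KP} recommends a product
by sampling from one row of a low-rank approximation to the preference matrix.
Tang's quantum-inspired algorithm~\cite{Tang} does the same classically.
Private recommenders normally add noise to protect individual
ratings~\cite{MM}. Li, Ying and Guan~\cite{LYG} found that these two
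algorithms can do without it, because one rating has little effect on the
distribution being sampled.

Their argument, the only one we know of, motivates a perturbative treatment by
the Marchenko--Pastur law, posits an ansatz for the perturbed singular
vectors, compares it with a first-order expansion on the manifold of low-rank
matrices, and estimates the resulting terms. This leads us to ask:
\begin{quote}
\emph{Does the privacy bound follow directly from the fact that the truncated
singular value decomposition (SVD) is a best approximation?}
\end{quote}
We show that it does.

\begin{theorem}[Main Result Preview, Informal]
On incoherent inputs of rank $k$ with $m$ users and $n$ products, both
algorithms are $\big(\sqrt{k/n},\,\Oh(k^2/\min^2\{m,n\})\big)$-DP. On inputs
of higher rank, the same bound holds product by product for every user whose
reconstructed row has squared norm $\Omega(\sqrt{n/k})$.
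\end{theorem}

\paragraph{Technical challenge and our technique.}
Let $\Delta$ be the change in the truncated SVD when one rating is flipped.
The difficulty is to show that every entry of $\Delta$ is
$\Oh(k/\min\{m,n\})$, although the input has changed by $1$. One application
of the Eckart--Young theorem bounds each entry of $\Delta$ in terms of its
Frobenius norm. A second bounds the Frobenius norm in terms of the entry at
the flipped position. Substituting the first inequality into the second
bounds both quantities.

\paragraph{Comparison to the original statement.}
Theorem~5 of~\cite{LYG} is stated for low-rank, incoherent inputs, and its
hypotheses are described informally. We quantify them in
Sec.~\ref{sec:problem}. With $k$ the rank of the input, we prove the theorem
with its stated parameters, for all $m,n,k$ and all events. The discussion
in~\cite{LYG} also allows the input to have a noise component beyond the
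cutoff $k$. In that generality the stated bound is false
(Theorem~\ref{thm:tight}), and we prove a corrected bound that matches our
counterexample up to a constant.

\medskip
The paper contributes the following:
\begin{enumerate}
\item \textbf{A direct stability bound for the truncated SVD}, with explicit
constants and no expansion or remainder term.
\item \textbf{A short proof of the privacy theorem}, with hypotheses on only
one of the two neighbouring databases.
\item \textbf{A matching example} that shows how far the theorem extends to
inputs of rank above $k$.
\end{enumerate}

\paragraph{Organization of the paper.}
Secs.~\ref{sec:prelim}--\ref{sec:threat} fix the setting. The whole proof is
in Secs.~\ref{sec:svd} and~\ref{sec:main}. Sec.~\ref{sec:examples} gives the
example and compares the two proofs, and Sec.~\ref{sec:related} discusses
earlier work.

\section{Preliminaries}\label{sec:prelim}

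\subsection{Quantum Computation}
Only the measurement rule is needed. Measuring the state
$\sum_j (x_j/|x|)\,|j\rangle$ of a nonzero vector $x\in\mathbb R^n$ in the
computational basis returns $j$ with probability $x_j^2/|x|^2$. Drawing $j$
from this distribution is called \emph{$\ell^2$-norm sampling} from $x$.

\subsection{Linear Algebra}
We write $|\cdot|$ for the Euclidean and Frobenius norms,
$\langle\cdot,\cdot\rangle$ for their inner products, and $\|\cdot\|$ for the
operator norm. The $i$-th row of $A$, regarded as a vector, is $A_i$. Given an
SVD $A=\sum_\ell\sigma_\ell u_\ell v_\ell^\top$ with
$\sigma_1\ge\sigma_2\ge\cdots$, put
$A_{\le k}=\sum_{\ell\le k}\sigma_\ell u_\ell v_\ell^\top$. Throughout,
$1\le k\le\min\{m,n\}$, and $\sigma_\ell=0$ for $\ell>\rank A$.

\begin{theorem}[Eckart--Young~\cite{EY}]\label{thm:EY}
For any SVD of a real matrix $A$ and any matrix $B$ of the same size with
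$\rank B\le k$, we have $|A-A_{\le k}|\le|A-B|$.
\end{theorem}

\subsection{Recommendation Problem}\label{sec:problem}
A database is a matrix $T\in\{0,1\}^{m\times n}$, where $T_{ij}=1$ records
that user $i$ likes product $j$. As in~\cite{LYG}, every row of $T$ contains a
$1$. From now on $\sigma_\ell,u_\ell,v_\ell$ refer to $T$, and
\[
\Pi_U=\sum_{\ell\le k}u_\ell u_\ell^\top,\qquad
\Pi_V=\sum_{\ell\le k}v_\ell v_\ell^\top .
\]

\paragraph{The Low Rank Assumption.}
In~\cite[Def.~4 and Sec.~5.1]{LYG}, the cutoff $k$ separates signal from
noise, and the singular values of the signal are much larger than both those
of the noise and the norm $1$ of a single record. We need only a constant
factor: for some constant $g\in(0,1)$,
\begin{equation}\label{eq:sep}
\sigma_{k+1}+1\le(1-g)\,\sigma_k .
\end{equation}
When $\rank T=k$, it is enough that, say, $\sigma_k\ge1.01$.

\paragraph{The Incoherence Assumption.}
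For some constant $\mu$ and all $i,j$,
\begin{equation}\label{eq:inc}
|\Pi_Ue_i|\le a:=\sqrt{\mu k/m},\qquad |\Pi_Ve_j|\le b:=\sqrt{\mu k/n}.
\end{equation}
This is the condition of Cand\`es and Recht~\cite{CR}. It follows from the
bounds $\|u_\ell\|_\infty\le\sqrt{\mu/m}$ and
$\|v_\ell\|_\infty\le\sqrt{\mu/n}$ assumed in~\cite{LYG}. Hidden constants may
depend on $\mu$ and $g$. We set
\begin{equation}\label{eq:gamma}
\eta:=\sqrt{a^2+b^2},\qquad
\gamma:=\frac{2\eta^2}{g^2}=\Theta\Big(\frac{k}{\min\{m,n\}}\Big),
\qquad\text{so that } b^2\le\gamma/2 .
\end{equation}

\subsection{Differential Privacy}
Two databases $T,T'$ are \emph{neighbours} if $T'=T\pm e_pe_q^\top$ for some
$p,q$. Let $P,P'$ be the output distributions of an algorithm on $T,T'$.

\begin{definition}[Differential Privacy~\cite{DR}]
An algorithm is $(\veps,\delta)$-DP on a class of inputs if, for every $T$ in
the class, every neighbour $T'$ and every set $S$ of outputs,
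\begin{equation}\label{eq:dp}
P'(S)\le e^\veps P(S)+\delta\qquad\text{and}\qquad
P(S)\le e^\veps P'(S)+\delta .
\end{equation}
\end{definition}
For $0<\veps\le1$ we have $(1-\veps/2)^{-1}\le1+\veps\le\min\{2,e^\veps\}$.
Both inequalities in~\eqref{eq:dp} therefore follow from
\begin{equation}\label{eq:suff}
|P'(S)-P(S)|\le\frac\veps2\,P(S)+\frac\delta2 .
\end{equation}

\section{Quantum and Quantum-Inspired Recommendation Algorithms}
We use the model of~\cite[Def.~4]{LYG}, in which the truncation is exact.

\begin{definition}
On input $(T,i)$, the quantum algorithm $\A^k_{\rm RQ}$ measures the state of
the vector $(T_{\le k})_i$, and the quantum-inspired algorithm
$\A^k_{\rm RC}$ performs $\ell^2$-norm sampling from that vector.
\end{definition}
The two output distributions are equal, so one proof serves for both.

\section{Threat Model}\label{sec:threat}
The threat model is also that of~\cite{LYG}. A trusted server holds the
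database. An adversary who knows the algorithm names a user $i$, receives one
product, and tries to tell $T$ from a neighbour $T'$. The changed record may
belong to any user, including $i$.

\section{Perturbation Bound for SVD}\label{sec:svd}
This section bounds the effect of one record on the reconstruction. Nothing is
assumed about the SVD of $T'$.

\begin{theorem}\label{thm:svd}
Let $T$ satisfy \eqref{eq:sep} and \eqref{eq:inc}, let
$T'=T\pm e_pe_q^\top$, and put $\Delta=T'_{\le k}-T_{\le k}$. Then
\[
|\Delta|^2\le2\gamma\qquad\text{and}\qquad
|\Delta_{ij}|\le\gamma\quad\text{for all }i,j.
\]
\end{theorem}

\begin{proof}
Call a matrix $Z$ a \emph{normal direction} if $\Pi_UZ=0$ and $Z\Pi_V=0$. If
also $\|Z\|\le\sigma_k$, then appending the nonzero terms of an SVD of $Z$ to
the $k$ terms of $T_{\le k}$ gives an SVD of $T_{\le k}+Z$ whose truncation is
$T_{\le k}$. Theorem~\ref{thm:EY} with $A=T_{\le k}+Z$ and $B=T'_{\le k}$
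gives $|Z|^2\le|Z-\Delta|^2$, that is,
$2\langle Z,\Delta\rangle\le|\Delta|^2$. By scaling and change of sign, every
normal direction satisfies
\begin{equation}\label{eq:normal}
|\langle Z,\Delta\rangle|\le\frac{\|Z\|}{2\sigma_k}\,|\Delta|^2 .
\end{equation}

Next, write
\[
e_ie_j^\top=\Pi_Ue_ie_j^\top+(I-\Pi_U)e_ie_j^\top\Pi_V
+(I-\Pi_U)e_ie_j^\top(I-\Pi_V).
\]
The first two terms are orthogonal and have Frobenius norms at most $a$ and
$b$, so their sum has norm at most $\eta$. The third is a normal direction of
operator norm at most $1$. Taking the inner product with $\Delta$ gives
\begin{equation}\label{eq:entry}
|\Delta_{ij}|\le\eta|\Delta|+\frac{|\Delta|^2}{2\sigma_k}
\qquad\text{for all }i,j.
\end{equation}

Finally, let $W=T'-T_{\le k}=(T-T_{\le k})\pm e_pe_q^\top$.
Theorem~\ref{thm:EY} with $A=T'$ and $B=T_{\le k}$ gives
$|W-\Delta|^2\le|W|^2$. Since $T-T_{\le k}$ is a normal direction of operator
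norm $\sigma_{k+1}$, inequalities \eqref{eq:normal}, \eqref{eq:entry} and
\eqref{eq:sep} yield
\[
|\Delta|^2\le2\langle W,\Delta\rangle
\le\frac{\sigma_{k+1}+1}{\sigma_k}|\Delta|^2+2\eta|\Delta|
\le(1-g)|\Delta|^2+2\eta|\Delta| .
\]
Hence $|\Delta|\le2\eta/g=\sqrt{2\gamma}$. Putting this back
into~\eqref{eq:entry} gives $|\Delta_{ij}|\le(g+1/\sigma_k)\gamma$, which is
at most $\gamma$ by~\eqref{eq:sep}.
\end{proof}

\section{Differential Privacy of the Algorithms}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
Let $T$ be a database satisfying \eqref{eq:sep} and \eqref{eq:inc}, and let
$T'$ be any neighbour. Fix a user $i$, and put $R=|(T_{\le k})_i|^2$ and
$\veps=\sqrt{k/n}$. The following hold for both $\A^k_{\rm RQ}$ and
$\A^k_{\rm RC}$.
\begin{enumerate}
\item If $\rank T=k$, then \eqref{eq:dp} holds for every set $S$ of products
with $\delta=\Oh(k^2/\min^2\{m,n\})$. In particular, for $k=\polylog(m,n)$ the
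algorithms are
$\big(\tilde\Oh(1/\sqrt n),\tilde\Oh(1/\min^2\{m,n\})\big)$-DP on such inputs,
where $\tilde\Oh$ suppresses polylogarithmic factors.
\item If $T$ has any rank and $R=\Omega(1)$, then \eqref{eq:dp} holds for
every singleton $S=\{j\}$ with
\[
\delta=\Oh\Big(\frac{k^2}{\min^2\{m,n\}}\cdot\frac{\sqrt{n/k}}{R}\Big).
\]
This is $\Oh(k^2/\min^2\{m,n\})$ whenever $R=\Omega(\sqrt{n/k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two claims are $\delta=\Oh(\gamma^2)$ and
$\delta=\Oh(\gamma^2/(\veps R))$. In both parts $R=\Omega(1)$. If $R<8\gamma$,
then $\gamma^2$ and $\gamma^2/(\veps R)$ are $\Omega(1)$, and we may take
$\delta=1$. So assume $R\ge8\gamma$.

Let $x=(T_{\le k})_i$, $y=(T'_{\le k})_i$ and $d=y-x$. By
Theorem~\ref{thm:svd}, $|d_j|\le\gamma$ and $|d|\le\sqrt{2\gamma}\le|x|/2$, so
$|y|\ge|x|/2$. Since $\Pi_Vx=x$,
\begin{equation}\label{eq:flat}
|x_j|=|\langle x,\Pi_Ve_j\rangle|\le b\,|x| .
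\end{equation}
Rescale $y$ to have the length of $x$, and call the result $x+w$. Thus
\[
w=\frac{|x|}{|y|}\,y-x=\frac{|x|\,d+(|x|-|y|)\,x}{|y|}.
\]
The rescaling moves $y$ by $\big||x|-|y|\big|\le|d|$. Together with
\eqref{eq:flat} and \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:w}
|w|^2\le4|d|^2\le8\gamma,\qquad |w_j|\le2\big(|d_j|+b|d|\big)\le4\gamma .
\end{equation}
The output probabilities are $P(j)=x_j^2/R$ and $P'(j)=(x_j+w_j)^2/R$, so
\begin{equation}\label{eq:diff}
|P'(j)-P(j)|\le\frac{2|x_jw_j|+w_j^2}{R}.
\end{equation}

\emph{Part 1.} Here $x=T_i$ is a nonzero binary vector, so \eqref{eq:flat}
gives $1/R\le b^2=\mu\veps^2$. Considering separately $|w_j|\le\veps/4$ and
$|w_j|>\veps/4$, we see that $2|w_j|\le\veps/2+32|w_j|^3/\veps^2$. Since
$x_j\in\{0,1\}$ and $|w_j|\le4\gamma$, it follows that
\[
2|x_jw_j|\le\frac\veps2\,x_j^2+\frac{128\gamma}{\veps^2}\,w_j^2 .
\]
Summing \eqref{eq:diff} over $j\in S$ gives
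\[
|P'(S)-P(S)|
\le\frac\veps2P(S)+\Big(\frac{128\gamma}{\veps^2}+1\Big)\frac{8\gamma}{R}
\le\frac\veps2P(S)+8\gamma\,(128\mu\gamma+b^2).
\]
As $b^2\le\gamma/2$, this is \eqref{eq:suff} with $\delta=\Oh(\gamma^2)$.

\emph{Part 2.} Insert $2|x_jw_j|\le\frac\veps2x_j^2+\frac2\veps w_j^2$ into
\eqref{eq:diff}. By \eqref{eq:w} and $\veps\le1$,
\begin{equation}\label{eq:point}
|P'(j)-P(j)|\le\frac\veps2P(j)+\frac{3w_j^2}{\veps R}
\le\frac\veps2P(j)+\frac{48\gamma^2}{\veps R}.
\end{equation}
This is \eqref{eq:suff} with $\delta=96\gamma^2/(\veps R)$.
\end{proof}

\subsection{Discussion}

\paragraph{The condition on the row.}
By \eqref{eq:flat}, the condition $R=\Omega(\sqrt{n/k})$ holds as soon as one
of the user's predicted ratings has size $\Omega((k/n)^{1/4})$. For $k\ll n$
it therefore excludes only users whose predicted ratings are all close to
zero.

\paragraph{Arbitrary events at higher rank.}
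Summing the first inequality of \eqref{eq:point} over $S$ shows that, for $T$
of any rank and $R\ge8\gamma$, \eqref{eq:dp} holds for every set $S$ with
$\delta=48\gamma/(\veps R)$.

\section{Examples and Comparison}\label{sec:examples}
Nothing in this section is used in the proof above.

\subsection{Tightness}
Assumption \eqref{eq:sep} cannot simply be dropped. Let half the columns of
$T$ consist of ones and the rest of zeros, and take $k=2>\rank T$. Adding a
rating in a zero column gives $T'_{\le2}=T'$. For that user, the probability
of that product rises from $0$ to $1/(n/2+1)$.

The next result shows that both restrictions in Part 2 are needed, even when
the rank is $k+1$ and all the singular vectors are incoherent.

\begin{theorem}\label{thm:tight}
Fix an integer $C\ge1$ and a rational $\lambda\in(0,1]$. Let $h$ be a
sufficiently large perfect square, put $n=3h$, $k=2$ and $\veps=C/\sqrt h$,
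and let $s\in[2/\sqrt h,\lambda/2]$ be rational. There are arbitrarily large
$m$ and databases $T\in\{0,1\}^{m\times n}$ of rank $3$ such that:
\begin{enumerate}
\item $\|u_\ell\|_\infty^2\le10/(\lambda m)$ and $\|v_\ell\|_\infty^2\le3/n$
for $\ell=1,2,3$;
\item $\sigma_3^2=\frac{\lambda}{1+\lambda}\sigma_2^2$, and \eqref{eq:sep}
holds with $g=1/4$;
\item for some neighbour $T'$ and some user with $R=\Theta(hs^2)$ and
$1\le R\le h$, there are $h$ products $j$ with
\[
P'(j)-e^\veps P(j)\ge\frac1{2\veps n^2R}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Since $C$ is arbitrary, the example
applies to every $\veps=\Oh(\sqrt{k/n})$. As $s$ varies, $R$ takes every order
from $1$ to $n$, and the lower bound matches Part 2 up to a constant. In
particular, $\delta=\Oh(n^{-2})$ fails for single products when
$R=o(\sqrt n)$. The set of all $h$ products forces
$\delta\ge1/(6\veps nR)=\Omega(n^{-3/2})$ for every such $R$. Hence Part 1
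does not extend to rank $k+1$.

\subsection{Comparison of Proofs}
Both proofs bound $\Delta$ in norm and entrywise, and then pass to
probabilities. That plan is due to~\cite{LYG}. The two steps are carried out
differently.

\paragraph{The matrix step.}
Theorem~\ref{thm:svd} replaces the random matrix discussion, the ansatz, the
tangent space expansion and the order estimates of~\cite{LYG}. The expansion
there has a remainder that is quadratic in the size of the update, and this
remainder is discarded although the update has size $1$. Our argument compares
the two minimizers directly and has no remainder to estimate.

\paragraph{The sampling step.}
The proof in~\cite{LYG} treats single products, using $R=\Omega(1)$ and the
estimate $(T_{\le k})_{ij}=\Oh(k/\sqrt{mn})$. Whenever these two bounds hold,
\eqref{eq:w} and \eqref{eq:diff} give $|P'(j)-P(j)|=\Oh(\gamma^2)$ at once,
for $T$ of any rank. So we also recover every case to which that argument
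applies. The second estimate, however, omits the singular values, and it fails
for the all-ones matrix with $k=1$. We use \eqref{eq:flat} instead, which
forces a nonzero binary row of a rank-$k$ database to contain at least
$n/(\mu k)$ ones.

\subsection{Limitations}
As in~\cite{LYG}, the guarantee concerns one query to the idealized
algorithms, and it is conditional on the structure of the data. We have not
optimized the constants, and we make no numerical claims about real datasets.

\section{Related Works}\label{sec:related}

\paragraph{Privacy of quantum and quantum-inspired sampling.}
The closest work is~\cite{LYG}, to which the model, the privacy parameters and
the role of incoherence in this problem are due. Earlier, Angrisani, Doosti
and Kashefi~\cite{ADK} showed that quantum encodings and $\ell^2$-norm
sampling can provide approximate DP by themselves.

\paragraph{Private low-rank approximation.}
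Hardt and Roth~\cite{HR} used incoherence to reduce the noise needed for
private singular vectors. D'Orsi and Novikov~\cite{DN} combine coherence with
Wedin's theorem to bound the Frobenius sensitivity of the spectral projector,
a close relative of the first bound in Theorem~\ref{thm:svd}. Tran, Vishnoi
and Vu~\cite{TVV} bound the change of a low-rank approximation in operator
norm by contour methods. These works analyze mechanisms that add noise.

\paragraph{Matrix completion and perturbation tools.}
Feppon and Lermusiaux~\cite{FL} compute the differential of the truncated SVD,
and Vu, Chunikhina and Raich~\cite{VCR} give expansions and error bounds. We
do not need these expansions, but each ingredient of Theorem~\ref{thm:svd} has
a precedent. Inequality~\eqref{eq:normal} is a low-rank form of Federer's
inequality for sets of positive reach~\cite{Fed}. It expresses the
prox-regularity of the rank constraint~\cite{Luke} and its curvature
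$1/\sigma_k$~\cite{FL}. The splitting of $e_ie_j^\top$ is standard in matrix
completion~\cite{CR} and also appears in~\cite{LYG}. The comparison of $T'$
with $T_{\le k}$ is the ``basic inequality'' of least squares
estimation~\cite{vdG}. Our contribution is to combine them so that the
entrywise and Frobenius bounds control each other.

\section{Conclusion and Future Work}
The privacy theorem of Li, Ying and Guan follows from two applications of the
Eckart--Young theorem and a few scalar inequalities. For inputs of rank above
the cutoff, the guarantee necessarily depends on the length of the user's
reconstructed row.

\paragraph{Future work.}
Our example has $k=2$ and $m\gg n$, so the optimal dependence on $k$ and $m$
is not settled here. It would also be useful to treat the approximate
truncations computed by actual implementations.

\appendix
\section{Deferred Proof}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
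Take $h\ge\max\{4,C^2\}$, so that $\veps\le1$. Put $t=1/(4\veps h)$ and
$D=1+s^2+t^2$. Then $t$ is rational, $t\le s\le\lambda/2$ and $D\le3/2$.

\emph{The database.} Split the products into three groups of size $h$, with
indicator vectors $f_1,f_2,f_3$. For a large integer $M$ that clears all
denominators, let $T$ have the following rows:
\[
\begin{array}{c|ccccc}
\text{row}&f_1&f_2&f_3&f_1+f_3&f_2+f_3\\ \hline
\text{multiplicity}/M&1+\lambda-s&1+\lambda-t&\lambda-s-t+s^2+t^2&s&t
\end{array}
\]
All multiplicities are positive, and $M\le m\le5M$. In the orthonormal basis
$f_1/\sqrt h,\,f_2/\sqrt h,\,f_3/\sqrt h$ of the row space,
\[
T^\top T=Mh\begin{pmatrix}1+\lambda&0&s\\0&1+\lambda&t\\
s&t&\lambda+s^2+t^2\end{pmatrix}.
\]
The eigenvectors are $(s,t,s^2+t^2)$, $(t,-s,0)$ and $(s,t,-1)$, with
eigenvalues $Mh(\lambda+D)$, $Mh(\lambda+1)$ and $Mh\lambda$. Since
$\sigma_3/\sigma_2\le1/\sqrt2<3/4$, item 2 holds for large $M$. Each $v_\ell$
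is a unit vector that is constant on the groups, so
$\|v_\ell\|_\infty^2\le1/h$. Each row has squared norm at most $2h$, so
$u_\ell=Tv_\ell/\sigma_\ell$ satisfies
$\|u_\ell\|_\infty^2\le2/(M\lambda)$. This proves item 1.

\emph{The user and the neighbour.} Let $i$ be a user with row $f_3$. The
reconstructed row $x=\Pi_Vf_3$ takes the values $s/D$, $t/D$ and
$(s^2+t^2)/D$ on the three groups. Hence $R=h(s^2+t^2)/D=\Theta(hs^2)$ and
$1\le R\le h$.

Choose $q$ in the second group and let $T'=T+e_ie_q^\top$. Neither
$T^\top T/M$ nor $T'^\top T'-T^\top T$ depends on $M$. Thus $T'^\top T'/M$
converges, as $M\to\infty$, to the fixed matrix $T^\top T/M$, whose second and
third eigenvalues differ. The projector onto its top two eigenvectors
therefore converges to $\Pi_V$, and
\[
(T'_{\le2})_i\longrightarrow y:=\Pi_V(f_3+e_q)=x+\Pi_Ve_q .
\]

\emph{The privacy loss.} For every $j$ in the second group,
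\[
y_j-x_j=\frac{1-t^2/D}{h}\ge\frac1{Dh}=4\veps x_j .
\]
Also
\[
|y|^2=R+2x_q+|\Pi_Ve_q|^2\le R+2t+1/h\le R+\veps\le(1+\veps)R .
\]
Consequently
\[
\lim_{M\to\infty}\frac{P'(j)}{P(j)}\ge\frac{(1+4\veps)^2}{1+\veps}
>1+4\veps\ge e^\veps+2\veps .
\]
For all sufficiently large admissible $M$, each of these $h$ products
satisfies
\[
P'(j)-e^\veps P(j)\ge2\veps P(j)=\frac{2\veps t^2}{D^2R}
\ge\frac1{2\veps n^2R}. \qedhere
\]
\end{proof}

\end{document}
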